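\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\qed\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inr}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\title{Robust testing of low-dimensional functions on a random cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

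\begin{abstract}
How many queries does it take to tell whether a classifier on $\R^n$ is well explained by a few linear features? A function of $k$ such features is called a linear $k$-junta. De, Mossel and Neeman proved that, under the Gaussian measure, $k^{\poly(s/\epsilon)}$ non-adaptive queries to $f:\R^n\to\{-1,1\}$ separate the following cases:
\begin{enumerate}
\item some linear $k$-junta of surface area at most $s$ has correlation at least $c$ with $f$;
\item no such junta has correlation more than $c-\epsilon$ with $f$.
\end{enumerate}
We give a short and elementary proof, using a different algorithm. It restricts $f$ to the normalized signed sums of $\poly(ks/\epsilon)$ Gaussian vectors and estimates the low-degree Fourier coefficients of the restriction. These coefficients approximately determine, up to a single rotation, the correlation of $f$ with every smooth linear $k$-junta. The results of De, Mossel and Neeman on subclasses and on list decoding follow as well. The proof needs no gradient estimation, matrix concentration theorem, eigenspace perturbation bound or net argument.
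\end{abstract}

\section{Introduction}

A function on the Boolean cube is a $k$-junta if it reads only $k$ of its coordinates. Real-valued data often has no preferred coordinates, and then it is natural to allow any $k$ directions. This paper is about estimating the distance to such \emph{linear juntas} with a number of queries that does not grow with the dimension. That this is possible is a theorem of De, Mossel and Neeman~\cite{DMN21}. Our purpose is to give it a simpler proof.

\subsection{Tolerant Testing of Linear Juntas}

Fischer \emph{et al.}~\cite{FKRSS} gave a dimension-free tester for Boolean juntas, and Blais~\cite{Blais} gave a nearly optimal one. A \emph{tolerant} tester, in the sense of Parnas, Ron and Rubinfeld~\cite{PRR}, must also accept functions that are merely close to the class. De, Mossel and Neeman obtained a fully tolerant tester for Boolean juntas in~\cite{DMN19b}, a non-tolerant tester for linear juntas in~\cite{DMN19a}, and a fully tolerant tester for linear juntas in~\cite{DMN21}.

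We fix some terminology in order to state the last result. All functions are Borel, and their inner products and norms refer to the standard Gaussian measure $\gamma_n$. For Boolean $f$ and $g$, let $\dist(f,g)=\Pr_{\bx\sim\gamma_n}[f(\bx)\ne g(\bx)]$.

\begin{definition}
A \emph{linear $k$-junta} on $\R^n$ is a function $x\mapsto h(W^Tx)$, where $W\in\R^{n\times k}$ has orthonormal columns. The \emph{surface area} of $g:\R^n\to\{-1,1\}$ is $\liminf_{\eta\to0}\gamma_n(G_\eta\setminus G)/\eta$, where $G=g^{-1}(1)$ and $G_\eta$ is the set of points within distance $\eta$ of $G$. A function $g:\R^n\to[-1,1]$ is \emph{$s$-smooth} if $\|g-P_tg\|_1\le s\sqrt t$ for all $t>0$, where
\[
P_tg(x)=\E_{\bz\sim\gamma_n}\big[g(e^{-t}x+\sqrt{1-e^{-2t}}\,\bz)\big].
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 1.2]{DMN21}}]\label{thm:main}
There is an algorithm that takes $k$, $s$, thresholds $0\le c_\ell<c_u<1/2$ and an oracle for $f:\R^n\to\{-1,1\}$, and with probability at least $2/3$
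\begin{enumerate}
\item accepts if $\dist(f,g)\le c_\ell$ for some linear $k$-junta $g$ of surface area at most $s$;
\item rejects if $\dist(f,g)\ge c_u$ for every such $g$.
\end{enumerate}
It makes $k^{\poly(s/\epsilon)}$ non-adaptive queries, where $\epsilon=c_u-c_\ell$.
\end{theorem}

In query bounds, $k$ and $s$ are to be read as $\max(k,2)$ and $\max(s,1)$. As in~\cite{DMN21}, only queries are counted, and no claim is made about running time.

\subsection{Our Results: One polynomial for all linear juntas}

We derive Theorem~\ref{thm:main} from the following statement. It says that, as far as smooth linear juntas can tell, $f$ can be learned up to a rotation.

\begin{theorem}\label{thm:cube}
Given $k,s\ge1$, $0<\epsilon\le 1/2$ and an oracle for $f:\R^n\to[-1,1]$, the algorithm \textsf{Random-cube} makes
\[
(ks/\epsilon)^{O(s^2\epsilon^{-2}\log(1/\epsilon))}\le k^{\poly(s/\epsilon)}
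\]
non-adaptive queries and outputs a polynomial $p$ on $\R^n$. With probability at least $2/3$, there is an orthogonal matrix $R$ such that
\[
\big|\inr{f\circ R^T}{g}-\inr pg\big|\le\epsilon\qquad\text{for every $s$-smooth linear $k$-junta $g$.}
\]
\end{theorem}

The other headline results of~\cite{DMN21} also follow. The first item below gives their Theorems~1.3 and~1.6 (correlation estimation and subclasses). The second gives their Theorem~1.4 (list decoding of smooth juntas).

\begin{corollary}\label{cor:all}
With the queries and success probability of Theorem~\ref{thm:cube}, one can do the following.
\begin{enumerate}
\item Estimate $\sup_{g\in\mathcal F}\inr fg$ to within $\epsilon$, simultaneously for all classes $\mathcal F$ of $s$-smooth linear $k$-juntas that are closed under orthogonal changes of variables.
\item Given $\rho$, output a finite set $\mathcal G$ of functions $\R^k\to[-1,1]$ with two properties, in which $W$ ranges over $n\times k$ matrices with orthonormal columns. Every $\hat h\in\mathcal G$ satisfies $|\inr f{\hat h\circ W^T}-\rho|\le3\epsilon$ for some $W$. Every $s$-smooth $h$ that satisfies $|\inr f{h\circ W^T}-\rho|\le\epsilon$ for some $W$ is within $L^2$ distance $\epsilon$ of a member of $\mathcal G$.
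\end{enumerate}
\end{corollary}

We have not optimized the polynomial in the exponent. An intermediate statement, \cite[Theorem~4.3]{DMN21}, gives it as $O(s^2/\epsilon^2)$, and ours is larger by logarithmic factors.

\subsection{Techniques}

The tester of~\cite{DMN21} looks for the important directions of $f$ by running PCA on gradients of $P_tf$. These directions cannot be written down with few queries, so they are accessed through the estimators of~\cite{DMN19a} and orthonormalized implicitly. Controlling the errors takes a matrix concentration theorem, the Davis--Kahan theorem and a stability bound for pseudoinverses. The tester then searches a net for an enlarged class of averaged juntas.

Our algorithm does not look for directions. It draws $\bz_1,\dots,\bz_m\sim\gamma_n$, learns the low-degree part of
\[
\phi(y)=f\Big(\frac{y_1\bz_1+\dots+y_m\bz_m}{\sqrt m}\Big),\qquad y\in\{-1,1\}^m,
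\]
and reads the result as a polynomial in Gaussian variables. The analysis has two steps.
\begin{enumerate}
\item[I.] The low-degree Fourier coefficients of $\phi$ are close to the Hermite tensors of $f$ evaluated at distinct $\bz_i$. This reduces to counting repeated letters in a random word (Lemma~\ref{lem:fourier}).
\item[II.] To a linear junta, evaluating tensors in this way looks like rotating them (Theorem~\ref{thm:sampling}). Indeed, each tensor is a low-dimensional part plus a remainder. On the first part, the $\bz_i$ act almost isometrically. The remainder has little correlation with any junta. This is certified by fourth moments, which barely grow under sampling.
\end{enumerate}
The tools are the Hermite expansion, the singular value decomposition, Gaussian moments of order at most four, and Markov's inequality.

\paragraph{Related work:} Several ingredients are borrowed. The use of $s$-smoothness, and the idea that only a few influential directions matter, come from~\cite{DMN21}. Our matrix $H$ in Section~\ref{sec:sampling}, which appears only in the analysis, is a variant of their gradient covariance. Similar matrices drive the learning algorithms of~\cite{DKKTZ21,DKKTZ24,TV}, whose costs depend on $n$. The resulting splitting of a tensor is the truncated higher-order SVD~\cite{DDV}. Learning low-degree coefficients is the method of Linial, Mansour and Nisan~\cite{LMN}, linked to surface area in~\cite{KOS}. For truncation after adding noise, see~\cite{PSW}.

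The function $\phi$ is the dimension reduction of Ghazi, Kamath and Raghavendra~\cite{GKR}, evaluated at sign vectors. They show that their map preserves the correlations of polynomials fixed in advance. We need to control all juntas at once, including those chosen after the $\bz_i$ are drawn. For matrices, Step~II is closest to the result of Swartworth and Woodruff~\cite{SW} that a small Gaussian sketch approximately determines the spectrum. Cycle sums in such sketches were used in~\cite{LNW}. The plan of Step~II follows the weak regularity and sampling lemmas for dense graphs~\cite{FK,BCLSV}, and Regts and Schrijver~\cite{RS} proved a related compactness theorem for tensors modulo rotations. None of these results is assumed below.

\section{Preliminaries}

\subsection{Useful facts about tensors}

For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm. The operator norm is $\|\cdot\|_{\op}$, and $\Pi_K$ is the orthogonal projection onto $K$. For $A\in(\R^n)^{\otimes j}$, define the seminorm
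\[
\|A\|_{[k]}=\max_{\dim K\le k}\|\Pi_K^{\otimes j}A\|.
\]
It is at most $\|A\|$, and it is invariant under $A\mapsto R^{\otimes j}A$ for orthogonal $R$. Let $A_{(\ell)}$ be $A$ written as an $n\times n^{j-1}$ matrix with rows indexed by the $\ell$th slot, and put $M_\ell(A)=A_{(\ell)}A_{(\ell)}^T$. Since $\|\Pi_K^{\otimes j}A\|^2\le\|\Pi_KA_{(\ell)}\|^2=\inr{\Pi_K}{M_\ell(A)}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:certificate}
\|A\|_{[k]}^4\le k\,\|M_\ell(A)\|^2\qquad\text{for every slot }\ell.
\end{equation}

\subsection{Hermite tensors, juntas and smoothness}

Write $f=\sum_jf_j$ for the decomposition of $f\in L^2(\gamma_n)$ by Hermite degree, and $f_{\le d}=\sum_{j\le d}f_j$. Then $P_tf=\sum_je^{-tj}f_j$; see~\cite[Chapter~11]{OD}. The \emph{$j$th Hermite tensor} of $f$ is the constant symmetric tensor $T_jf=\nabla^jf_j/\sqrt{j!}$. If $W$ has orthonormal columns, then
\begin{equation}\label{eq:hermite}
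\inr fg=\sum_{j\ge0}\inr{T_jf}{T_jg},\qquad T_j(f\circ W^T)=W^{\otimes j}\,T_jf.
\end{equation}
The first identity is Parseval's. For polynomials we have $T_jf=\E[\nabla^jf]/\sqrt{j!}$, so the second is the chain rule; it extends to $L^2$ by density. In particular, the tensors of a linear $k$-junta $h$ satisfy $T_jh\in K^{\otimes j}$ for a $k$-dimensional subspace $K$. Hence, for every $A\in(\R^n)^{\otimes j}$,
\begin{equation}\label{eq:junta}
|\inr A{T_jh}|\le\|A\|_{[k]}\,\|h\|_2.
\end{equation}

Surface area enters only through a classical estimate, whose usual proof we recall.

\begin{fact}[Pisier~\cite{Pisier}, Ledoux~\cite{Ledoux}]\label{fact:surface}
If $g:\R^n\to\{-1,1\}$ has surface area at most $s$, then $g$ is $3s$-smooth.
\end{fact}

\begin{proof}
For independent $\bx,\bz\sim\gamma_n$, the position and velocity of the path $\theta\mapsto\bx\cos\theta+\bz\sin\theta$ are independent standard Gaussians at each $\theta$. Integrating up to $\arccos e^{-t}\le\sqrt{2t}$ gives $\|h-P_th\|_1\le\sqrt{2t}\,\E\|\nabla h\|$ for Lipschitz $h$. Take $h(x)=1-2\min(1,\inf_{x'\in G}\|x-x'\|/\eta)$, where $G=g^{-1}(1)$. Both $\|g-h\|_1$ and $\eta\E\|\nabla h\|$ are at most $2\gamma_n(G_\eta\setminus G)$. Let $\eta\to0$ along a sequence attaining the $\liminf$.
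\end{proof}

\section{Sampling tensors and correlation with linear juntas}\label{sec:sampling}

Here we carry out Step~II. Let $\bz_1,\dots,\bz_m\sim\gamma_n$ be independent, with $m\le n$. The \emph{sample} of $A\in(\R^n)^{\otimes j}$ is the tensor $\wt A\in(\R^m)^{\otimes j}$ with entries
\[
\wt A_{i_1\dots i_j}=\begin{cases}m^{-j/2}\inr A{\bz_{i_1}\otimes\dots\otimes\bz_{i_j}}&\text{if $i_1,\dots,i_j$ are distinct,}\\0&\text{otherwise.}\end{cases}
\]
It depends linearly on $A$. We identify $\R^m$ with the span of the first $m$ coordinates of $\R^n$.

\begin{theorem}\label{thm:sampling}
Let $k,d\ge1$ and $0<\delta<1$. Put $r=\lceil k(64d^2/\delta)^4\rceil$ and $m=r^4$, and suppose $n\ge m$. Let $A_j\in(\R^n)^{\otimes j}$, $1\le j\le d$, be symmetric tensors with $\sum_j\|A_j\|^2\le1$. With probability at least $9/10$, there is an orthogonal matrix $R$ such that
\[
\sum_{j=1}^d\|\wt A_j-R^{\otimes j}A_j\|_{[k]}\le\delta.
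\]
\end{theorem}

We use two lemmas, with the same $d$, $r$ and $m$. The first handles the low-dimensional part, and the second handles the remainder.

\begin{lemma}\label{lem:head}
Fix an $r$-dimensional subspace $E\subseteq\R^n$. With probability at least $1-6/r$, there is an orthogonal matrix $R$ such that $\|\wt B-R^{\otimes j}B\|\le4d/\sqrt r$ for all $j\le d$ and all $B\in E^{\otimes j}$ with $\|B\|\le1$.
\end{lemma}

\begin{lemma}\label{lem:tail}
If $1\le\ell\le j\le d$ and $D\in(\R^n)^{\otimes j}$ has $\|D\|\le1$, then $\E\|M_\ell(\wt D)\|^2\le\|M_\ell(D)\|^2+4d^2/m$.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:sampling}}
The matrix $H=\sum_jM_1(A_j)$ is positive semidefinite and has trace at most $1$. Let $E$ be the span of its top $r$ eigenvectors, and let $\Pi=\Pi_E$. The remaining eigenvalues are at most $1/r$. By telescoping,
\[
A_j=B_j+\sum_{\ell=1}^jD_{j\ell},\qquad B_j=\Pi^{\otimes j}A_j,\qquad D_{j\ell}=\big(\Pi^{\otimes(\ell-1)}\otimes(I-\Pi)\otimes I^{\otimes(j-\ell)}\big)A_j.
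\]
Projections in slots other than $\ell$ can only decrease $M_\ell$ in the semidefinite order. Also, $M_\ell(A_j)=M_1(A_j)\preceq H$ by symmetry. Therefore
\[
M_\ell(D_{j\ell})\preceq(I-\Pi)H(I-\Pi)\preceq I/r.
\]
The trace of $M_\ell(D_{j\ell})$ is $\|D_{j\ell}\|^2\le1$, so $\|M_\ell(D_{j\ell})\|^2\le1/r$. Lemma~\ref{lem:tail} then gives $\E\|M_\ell(\wt D_{j\ell})\|^2\le2/r$. By~\eqref{eq:certificate} and Jensen's inequality,
\[
Z:=\sum_{1\le\ell\le j\le d}\big(\|D_{j\ell}\|_{[k]}+\|\wt D_{j\ell}\|_{[k]}\big)\qquad\text{satisfies}\qquad\E Z\le3d^2(k/r)^{1/4}\le\frac{3\delta}{64}.
\]
So, with probability at least $1-1/20-6/r\ge9/10$, we have $Z\le60\delta/64$ and Lemma~\ref{lem:head} supplies a matrix $R$. In that case,
\[
\sum_j\|\wt A_j-R^{\otimes j}A_j\|_{[k]}\le\sum_j\|\wt B_j-R^{\otimes j}B_j\|+Z\le\frac{4d^2}{\sqrt r}+\frac{60\delta}{64}\le\delta,
\]
as required.
\end{proofof}

It remains to prove the two lemmas.

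\begin{proofof}{Lemma~\ref{lem:head}}
Let $u_i=\Pi_E\bz_i/\sqrt m$, and define $U:E\to\R^m$ by $(Ux)_i=\inr{u_i}x$. Then $\wt B$ is $U^{\otimes j}B$ with the entries that have a repeated index erased. The sum $U^TU=\sum_iu_iu_i^T$ has independent terms and mean $I_E$, so
\[
\E\|U^TU-I_E\|^2\le\E\sum_i\|u_i\|^4=\frac{r(r+2)}m\le\frac3{r^2}.
\]
With probability at least $1-6/r$, both $\|U^TU-I_E\|^2$ and $\sum_i\|u_i\|^4$ are at most $1/r$. Assume this.

Each singular value $\sigma$ of $U$ has $|\sigma-1|\le|\sigma^2-1|\le r^{-1/2}$. Replacing all of them by $1$ gives an isometry $Q:E\to\R^m\subseteq\R^n$ with $\|U-Q\|_{\op}\le r^{-1/2}$. Extend $Q$ to an orthogonal map $R$ of $\R^n$. Expanding $(Q+(U-Q))^{\otimes j}$ shows that, for all $j\le d$,
\[
\|U^{\otimes j}-Q^{\otimes j}\|_{\op}\le(1+r^{-1/2})^j-1\le2d/\sqrt r\le1.
\]
Thus $\|U^{\otimes j}B-R^{\otimes j}B\|\le2d/\sqrt r$, and $\|U^{\otimes j}\|_{\op}\le2$.

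Now consider the erased entries. Those with index $i$ in two given slots are obtained by contracting $B$ with $u_i\otimes u_i$ and applying $U^{\otimes(j-2)}$. Together they have norm at most $2\|u_i\|^2$. Summing over $i$ and over pairs of slots,
\[
\|\wt B-U^{\otimes j}B\|^2\le4\binom j2\sum_i\|u_i\|^4\le\frac{2d^2}r.
\]
The triangle inequality completes the proof.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:tail}}
Sampling commutes with permuting slots, so take $\ell=1$. Writing index tuples as words over $[m]$,
\begin{equation}\label{eq:cycle}
\|M_1(\wt D)\|^2=\sum_{a,b\in[m]}\ \sum_{v,w\in[m]^{j-1}}\wt D_{av}\wt D_{bv}\wt D_{aw}\wt D_{bw}.
\end{equation}
For a given summand, let $\nu$ be the number of positions of $bw$ whose letter occurs in $av$. We claim that the summand has expectation at most $m^{-2j}(\|M_1(D)\|^2+3^\nu-1)$.

If one of the four words repeats a letter, the summand is zero. Otherwise, $\nu$ of the vectors $\bz_i$ appear once in each of the four factors, and every other vector present appears in exactly two factors. Averaging over a standard Gaussian vector that fills two slots contracts those slots. If it fills four slots, averaging gives the sum of the three ways to contract them in pairs (Isserlis' formula). The expectation is therefore $m^{-2j}$ times a sum of $3^\nu$ full contractions of four copies of $D$.

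One of these pairs the slots as the symbols $a,b,v,w$ do in~\eqref{eq:cycle}, and it equals $\|M_1(D)\|^2$. Each of the others is at most $\|D\|^4\le1$. To see this, note that no copy is paired with itself. So the copies can be merged one at a time by matrix products, and $\|XY\|\le\|X\|\|Y\|$. This proves the claim.

For fixed $av$ and uniform $bw\in[m]^j$, the letters of $bw$ fall in $av$ independently, each with probability at most $j/m$. So the average of $3^\nu$ is at most $(1+2j/m)^j\le1+4d^2/m$. Summing the claim over the $m^{2j}$ terms proves the lemma.
\end{proofof}

\section{Proof of Theorem~\ref{thm:cube}}

\subsection{The random cube algorithm}

The algorithm appears in Figure~\ref{fig:cube}. We write $x_S=\prod_{i\in S}x_i$ and $\hat\phi(S)=\E_{\by}[\phi(\by)\by_S]$, where $\by$ is uniform on $\{-1,1\}^m$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
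\small
\underline{\textsf{Inputs}}\\[3pt]
An oracle for $f:\R^n\to[-1,1]$, arity $k$, smoothness $s$, accuracy $\epsilon$.\\[6pt]
\underline{\textsf{Parameters}}\\[3pt]
$\delta=\epsilon/5$,\quad $t=\delta^2/s^2$,\quad $d=\lceil t^{-1}\ln(1/\delta)\rceil$,\quad $m$ as in Theorem~\ref{thm:sampling},\quad $N=\lceil20(m+1)^d/\delta^2\rceil$.\\[6pt]
\underline{\textsf{Random-cube}}
\begin{enumerate}
\item Draw $\bz_1,\dots,\bz_m\sim\gamma_n$, and let $\phi(y)=f(m^{-1/2}\sum_iy_i\bz_i)$.
\item Query $\phi$ at $N$ independent uniform points $\by\in\{-1,1\}^m$. For $S\subseteq[m]$ with $|S|\le d$, let $b_S$ be the empirical mean of $\phi(\by)\by_S$. Put $q(x)=\sum_{|S|\le d}b_Sx_S$ for $x\in\R^n$.
\item Output $p=P_tq$.
\end{enumerate}
If $n<m$, no restriction is needed. In place of Steps 1 and 2, query $f$ at $N$ independent Gaussian points, and let $q$ be its empirical Hermite expansion up to degree $d$.
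\end{minipage}}
\caption{The algorithm \textsf{Random-cube}.}\label{fig:cube}
\end{figure}

The next lemma is Step~I. Let $A_j=T_jf$, so that $\sum_j\|A_j\|^2\le1$. For a $j$-element set $S=\{i_1,\dots,i_j\}\subseteq[m]$, put $c_S=\sqrt{j!}\,(\wt A_j)_{i_1\dots i_j}$. In particular, $c_\emptyset=\E f$.

\begin{lemma}\label{lem:fourier}
$\displaystyle\E\sum_{|S|\le d}\big(\hat\phi(S)-c_S\big)^2\le\frac{(d+1)^2}m$.
\end{lemma}

\begin{proof}
Let $F(z_1,\dots,z_m)=f(m^{-1/2}\sum_iz_i)$. Decompose it orthogonally as $F=\sum_\alpha F_\alpha$, where $F_\alpha$ has Hermite degree exactly $\alpha_i$ in $z_i$. Apply~\eqref{eq:hermite} with $Wx=m^{-1/2}(x,\dots,x)$. It shows that $T_jF$ consists of one block for each word $w\in[m]^j$, and that every block equals $m^{-j/2}A_j$. The component $F_\alpha$ corresponds to the words in which each letter $i$ occurs $\alpha_i$ times. In particular, if $\alpha$ is the indicator vector of a $j$-element set $S$, then $F_\alpha$ is the multilinear form in $(z_i)_{i\in S}$ with coefficient tensor $\sqrt{j!}\,m^{-j/2}A_j$. Its value at $\bz=(\bz_1,\dots,\bz_m)$ is $c_S$.

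Negating $z_i$ multiplies $F_\alpha$ by $(-1)^{\alpha_i}$, and $\phi(y)=F(y_1\bz_1,\dots,y_m\bz_m)$. Hence $\hat\phi(S)$ is the sum of $F_\alpha(\bz)$ over those $\alpha$ that are odd exactly on $S$. By orthogonality, the expectation in the lemma equals $\sum_{j\ge0}\pi_j\|A_j\|^2$, where
\[
\pi_j=\Pr_{w\in[m]^j}[\,w\text{ repeats a letter, and at most $d$ letters occur an odd number of times}\,].
\]

To bound $\pi_j$, let $X_i$ count the letters that occur an odd number of times in $w_1\dots w_i$. Given the past, step $i$ lowers this count by one with probability $X_{i-1}/m$, and otherwise raises it by one. The first repeated letter causes a downward step. If $X_j\le d$ and the \emph{last} downward step is step $i$, then $j-d\le i\le j$ and $X_{i-1}\le d+1$. A union bound over these at most $d+1$ values of $i$ gives $\pi_j\le(d+1)^2/m$.
\end{proof}

\subsection{Completing the proof}

\begin{proofof}{Theorem~\ref{thm:cube}}
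The $N$ queries are non-adaptive. Since $m=\poly(ks/\epsilon)$, their number is as stated. We first show that, with probability at least $4/5$, there is an orthogonal $R$ for which $f^*=f\circ R^T$ satisfies
\begin{equation}\label{eq:goal}
|\inr{f^*_{\le d}-q}{h}|\le3\delta\qquad\text{for every linear $k$-junta $h$ with }\|h\|_2\le1.
\end{equation}
The algorithm estimates at most $(m+1)^d$ coefficients in an orthonormal basis, each without bias and with variance at most $1/N$. With probability at least $19/20$, the squared errors sum to at most $\delta^2$. If $n<m$, this says that $\|f_{\le d}-q\|_2\le\delta$, and~\eqref{eq:goal} holds with $R=I$.

If $n\ge m$, let $q^*=\sum_{|S|\le d}c_Sx_S$. The monomials $x_S$ are orthonormal Hermite polynomials, so $\E q^*=\E f$ and $T_jq^*=\wt A_j$ for $1\le j\le d$. Since $(d+1)^2/m\le\delta^2/20$, the sum in Lemma~\ref{lem:fourier} is at most $\delta^2$ with probability at least $19/20$. Together with the estimation bound, this gives $\|q^*-q\|_2\le2\delta$. With probability at least $9/10$, Theorem~\ref{thm:sampling} provides $R$. Then~\eqref{eq:hermite} and~\eqref{eq:junta} give
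\[
|\inr{f^*_{\le d}-q^*}{h}|=\Big|\sum_{j=1}^d\inr{R^{\otimes j}A_j-\wt A_j}{T_jh}\Big|\le\delta.
\]
This proves~\eqref{eq:goal}.

Now let $g$ be an $s$-smooth linear $k$-junta. Then $P_tg$ is a linear $k$-junta of norm at most $1$. Since $P_t$ is self-adjoint,
\[
\inr{f^*-p}{g}=\inr{f^*}{g-P_tg}+\inr{f^*-f^*_{\le d}}{P_tg}+\inr{f^*_{\le d}-q}{P_tg}.
\]
In absolute value, the three terms are at most $s\sqrt t=\delta$, $e^{-td}\le\delta$ and $3\delta$. The total is at most $\epsilon$.
\end{proofof}

\section{Testing and learning the linear-invariant structure}

Everything that remains is computed from $p$, with no further queries.

\begin{proofof}{Corollary~\ref{cor:all}}
We have $\inr{f\circ R^T}g=\inr f{g\circ R}$, and $g\mapsto g\circ R$ permutes $\mathcal F$. So $\sup_{g\in\mathcal F}\inr pg$ is within $\epsilon$ of $\sup_{g\in\mathcal F}\inr fg$, which is the first item.

For the second, let $\mathcal G_0$ consist of the $s$-smooth $h:\R^k\to[-1,1]$ with $|\inr p{h\circ W^T}-\rho|\le2\epsilon$ for some $W$. Theorem~\ref{thm:cube} gives $|\inr f{h\circ W^T}-\inr p{h\circ(RW)^T}|\le\epsilon$ for all $s$-smooth $h$ and all $W$. Thus every member of $\mathcal G_0$ has the first property, and $\mathcal G_0$ contains every $h$ mentioned in the second. Let $\mathcal G$ be a maximal $\epsilon$-separated subset of $\mathcal G_0$. It is finite, because $\|h-P_\tau h\|_2^2\le2s\sqrt\tau$ on $\mathcal G_0$ and $P_\tau$ is a compact operator on $L^2(\gamma_k)$ for each $\tau>0$.
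\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\mathcal F$ be the class of Boolean linear $k$-juntas of surface area at most $s$. It is closed under orthogonal changes of variables, and its members are $3s$-smooth by Fact~\ref{fact:surface}. Use Corollary~\ref{cor:all} to estimate
\[
\sup_{g\in\mathcal F}\inr fg=1-2\inf_{g\in\mathcal F}\dist(f,g)
\]
to within $\epsilon/2$. This quantity is at least $1-2c_\ell$ in the first case and at most $1-2c_u$ in the second. Accept exactly when the estimate is at least $1-c_\ell-c_u$.
\end{proofof}

The same test works for every Boolean class $\mathcal F$ covered by Corollary~\ref{cor:all}, such as intersections of $k$ halfspaces. If $f$ is Boolean and $\mathcal F$ is $[-1,1]$-valued, one can also test in $L^2$ distance. By the same argument, $\inf_{g\in\mathcal F}(1+\|g\|_2^2-2\inr pg)$ is within $2\epsilon$ of $\inf_{g\in\mathcal F}\|f-g\|_2^2$.

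\end{document}
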